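# Generic Instability of Finite-Time Gradient Descent in Adaptive Neural Network Attitude Tracking of a 3-DOF Helicopter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Finite-time gradient descent raises each gradient component to a power $p\in(0,1)$. It has been proposed for training the weights, centers and widths of a radial basis function neural network (RBFNN) inside a helicopter tracking loop. This paper proves that the continuous-time law, with exact differentiation and with the angle and its rate as network inputs, generically repels the parameters it is meant to learn. First, the learning dynamics near an exact fit is reduced to a volume-preserving parallel transport that does not depend on the learning rate. Then, a dichotomy is proved for nondegenerate analytic models with at least four parameters: either the law is a disguised gradient law, or the transport generates the whole special linear group. Consequently, if the disturbance is exactly a Gaussian RBFNN with distinct neurons and nonzero weights, the true parameters are unstable in closed loop at every learning rate, for an open dense set of smooth periodic references. In addition, suppose that only the weights of a nondegenerate equal-width network are trained, and that the network is fed by such a generic reference. A generic vanishing perturbation of any continuous disturbance then causes recurrent estimation errors of at least $c\lambda^{1/(1-p)}$, where $\lambda$ is the learning rate. Finally, an example is solved in closed form.

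## I. Introduction

Neural networks (NNs) are widely used to compensate disturbances of the laboratory 3-DOF helicopter. Wang [1] proposed to train all parameters of an RBFNN online by finite-time gradient descent. The stability argument there rests on the assertion [1, Eq. (16)] that, after a finite time, the estimation error stays within the approximation error of the network. This raises a question that reaches beyond one platform: does a gradient flow that minimizes a fixed cost in finite time still learn when the cost moves with the plant?

In [2], the weights, centers and widths of a helicopter compensator were trained by ordinary gradient descent. Finite-time convergence of normalized and signed gradient flows was proved in [3], [4] for time-invariant costs. The signed power is also used in optimization [5], [6].

For moving regressors, the ordinary linear gradient estimator is exponentially stable under persistent excitation [7]. In [8], a fractional power was applied to the scalar error, which keeps the gradient direction. The finite-time estimators of [9], [10] use additional states. The closest negative results are [11], [12]. They construct particular inputs that destabilize small-step algorithms with a nonlinearly transformed regressor, and give excitation conditions under which other inputs are stable. None of these results decides how the law of [1] behaves along a typical reference.

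This paper shows that instability is the typical behavior. The contributions are as follows.

1) For nondegenerate analytic models with two inputs and $P\ge4$ parameters, homogeneous finite-time descent laws are classified. Either the update direction is proportional to a constant symmetric matrix times the gradient, or the holonomy group of the learning dynamics is $SL(P-1,\mathbb R)$. In the second case an open dense set of periodic references has an expanding direction (Theorems 1 and 2).

2) The law of [1] is in the second case for every $p\in(0,1)$ and every fully tuned Gaussian network with distinct neurons and nonzero weights. Along these references the true parameters are unstable in closed loop, even without noise or approximation error. Raising the learning rate does not shrink the escape radius (Theorem 3).

3) For nondegenerate weight-only networks fed by such a reference, the failure is global. From every initial weight, a generic vanishing perturbation produces an ultimate estimation error of at least $c\lambda^{1/(1-p)}$ (Theorem 4).

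Drift under cyclic motion is familiar for redundant manipulators [13]. The transport used below is an induced connection of affine differential geometry, and Theorem 1 is related to the Pick–Berwald characterization of quadrics [14]. To my knowledge, the dichotomy for learning laws and the resulting generic instability are new.

Section II gives the model and preliminaries, and Section III proves the main results. Section IV contains the example, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\operatorname{sig}(s)^p=|s|^p\operatorname{sign}(s)$ acts componentwise. Constants $C$ may change from line to line. $C_0$ is the space of continuous functions on $[0,\infty)$ that tend to zero, with the supremum norm.

## II. System Description and Preliminaries

### A. System description

The elevation channel is

$$\dot x_1=x_2,\qquad \dot x_2=\frac{L_a}{J_\alpha}\bar u_1-\frac{g}{J_\alpha}mL_a\cos x_1+d. \tag{1}$$

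Let $r$ be a smooth $T$-periodic reference, and put $x=(x_1,x_2)$ and $x_r=(r,\dot r)$. The disturbance $d$ is compensated by a model $F(x,\theta)$ with $\theta\in\mathbb R^P$. The estimation error is $E=d-F(x,\theta)$.

We use the backstepping controller of [1] with an exact differentiator and zero compensation signals. Its error equations are

$$\dot z_1=-f_1(z_1)+z_2,\qquad \dot z_2=-f_2(z_2)-z_1+E,\qquad x=x_r+(z_1,\dot z_1). \tag{2}$$

Here $f_i(s)=k_is+m_i\operatorname{sig}(s)^h$, with $k_i>0$, $m_i\ge0$ and $0<h<1$. The RBFNN is

$$F(x,\theta)=\sum_{i=1}^M w_iq_i(x),\qquad q_i(x)=\exp\left(-\|x-\mu_i\|^2/\delta_i^2\right),\quad \delta_i>0.$$

In continuous time, the learning law [1, Eq. (14)] reads

$$\dot\theta_a=\lambda\kappa_a\operatorname{sig}\left(E\,\partial F/\partial\theta_a\right)^p,\qquad 0<p<1, \tag{3}$$

with constants $\lambda,\kappa_a>0$. We treat the larger family

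$$\dot\theta=\lambda\nabla K(E\nabla_\theta F)=\lambda\operatorname{sig}(E)^p\,\nabla K(\nabla_\theta F). \tag{4}$$

The law (3) corresponds to $K(\xi)=\sum_a\kappa_a|\xi_a|^{1+p}/(1+p)$. Powers of other norms give other steepest descent laws. Solutions of (2), (4) need not be unique, and the results apply to all of them.

Fix a parameter $\theta^*$, and define the regressor and the update direction by

$$\phi(x)=\nabla_\theta F(x,\theta^*),\qquad \psi(x)=\nabla K(\phi(x)).$$

**Assumption 1.** $K$ is $C^1$, even, positive away from $0$, and homogeneous of degree $1+p$. The model $F$ is real analytic, $\phi$ has no zero, and $P\ge4$.

**Assumption 2.** There is an open dense set $\mathcal X\subset\mathbb R^2$ with the following properties.

(a) For $x\in\mathcal X$, $K$ is analytic near $\phi(x)$ and has a positive definite Hessian there.

(b) The vectors $\phi,\partial_1\phi,\partial_2\phi$ are linearly independent on $\mathcal X$. If $P$ is odd, they remain independent when the three second derivatives of $\phi$ are added.

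(c) On every nonempty open subset of $\mathcal X$, the values of $\phi$ span $\mathbb R^P$, and so do the values of $\psi$.

We call (4) a *disguised gradient law* on an open set if $\psi(x)=\varrho(x)\Gamma\phi(x)$ there, with a scalar $\varrho>0$ and a constant invertible symmetric matrix $\Gamma$.

**Assumption 3.** The law is not a disguised gradient law on any nonempty open set.

### B. Preliminaries

**Lemma 1** ([15, Ch. II], [16, Ch. 3]). For a smooth linear connection over an open rectangle, the holonomy group at a point is a connected Lie subgroup. Its Lie algebra contains the curvature at that point. Its invariant subspaces and tensors extend to parallel subbundles and parallel tensor fields. Parallel transport is continuous under uniform convergence of paths of bounded length.

**Lemma 2** (Kostant, Zarhin; see [17, Thm. 1.2]). Let a complex Lie subalgebra of $\mathfrak{sl}(N,\mathbb C)$ act irreducibly, so that it is semisimple. If it contains $\operatorname{diag}(1,0,\dots,0,-1)$ in some basis, then it is $\mathfrak{sl}(N,\mathbb C)$, or the Lie algebra of a nondegenerate symmetric or skew bilinear form.

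**Lemma 3.** For the law (3) and every $p\in(0,1)$, Assumptions 1–3 hold in both of the following cases.

**(F)** All weights, centers and widths are trained. At $\theta^*$, the $M\ge1$ weights are nonzero and the pairs $(\mu_i,\delta_i)$ are distinct.

**(W)** Only the weights are trained. The widths are equal, and the $M\ge4$ distinct centers do not lie on a line. If $M$ is odd, they do not lie on a conic.

*Proof:* Assumption 1 is clear, and 2(a) holds wherever no component of $\phi$ vanishes.

In case (F), the components of $\phi$ are nonzero multiples of

$$q_iR,\qquad R\in\{1,\ x_1-\mu_{i1},\ x_2-\mu_{i2},\ \|x-\mu_i\|^2\}.$$

Let $\mathcal X$ be the complement of the lines $x_j=\mu_{ij}$. Ratios of components give affine coordinates on the plane, and $P=4M$ is even. This proves 2(b).

For 2(c) we use two facts. First, nonzero functions with rational logarithmic derivatives are independent over the rational functions if no ratio of two of them is rational. Indeed, divide a shortest relation by its first term and differentiate. The resulting relations are shorter, hence trivial, so the ratios of the terms are constant.

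Second, let $Q$ be a polynomial and let the $R_l$ be nonproportional irreducible polynomials. Then $e^Q\prod_l|R_l|^{c_l}$ is rational on an open set only if $Q$ is constant and all $c_l$ are integers. This follows from the partial fractions of its logarithmic derivative along a generic line.

Applied to the functions $q_i$, these facts show that the components of $\phi$ are independent. Applied to the functions $q_i^p|R|^p$, they show the same for $\psi$.

If $\psi=\varrho\Gamma\phi$ on an open set, then $|x_1-\mu_{11}|^p$ is a ratio of entire functions there. Continue this identity along a horizontal line up to $x_1=\mu_{11}$. Comparing orders of vanishing gives $p\in\mathbb Z$, a contradiction.

In case (W), $q_i$ is a constant multiple of $\exp(2\mu_i^Tx/\delta^2)$, up to a factor common to all $i$. Assumption 2 follows with $\mathcal X=\mathbb R^2$. Suppose that $\psi=\varrho\Gamma\phi$, and choose $k$ with $\Gamma_{1k}\ne0$. Compare exponents in

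$$\kappa_iq_i^p(\Gamma\phi)_1=\kappa_1q_1^p(\Gamma\phi)_i.$$

The map $\mu\mapsto\mu_k+p(\mu-\mu_1)$ must then send the finite set of centers injectively into itself. This is impossible because it reduces the diameter. ∎

**Lemma 4.** Suppose that $\|z(0)\|\le\eta\le1$ in (2), and that $E$ is continuous with $|E|\le\eta$ on $[0,t_1]$. Then $\|z\|\le C\eta$ there. Moreover, $x-x_r$ is absolutely continuous. Its supremum and its variation over any subinterval of length at most $T$ are bounded by $C\eta^h$. The constant does not depend on $t_1$.

*Proof:* We have $z^T\dot z\le-\min(k_1,k_2)\|z\|^2+\eta\|z\|$. Hence $\|z\|\le C\eta$ and $\|\dot z\|\le C\eta^h$.

It remains to bound the variation of $y=\dot z_1=z_2-f_1(z_1)$. Within the subinterval, consider a component $J$ of $\{y\ne0\}$. There $f_1(z_1)$ is monotone and absolutely continuous, so its variation is the absolute value of the increment of $z_2-y$. If $y$ vanishes at both ends of $J$, the variation of $y$ on $J$ is therefore at most $2\int_J|\dot z_2|$. At most two components are exceptional, and each adds at most $2\sup|y|$. Summing over $J$ proves the bound and the absolute continuity. ∎

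## III. Main Results

### A. Reduction of the Learning Dynamics

Euler's identity gives $\phi^T\psi=(1+p)K(\phi)>0$. Put

$$n=\frac{\psi}{\phi^T\psi},\qquad V_x=\phi(x)^\perp .$$

The effective gain $\lambda|E|^{p-1}$ of (4) is infinite at $E=0$. A small parameter error is therefore held close to the moving hyperplane $V_x$ by corrections along $n$. Lemma 6 will show that its limiting motion along a path $x(t)$ is

$$\dot v=-n(x)\left(\tfrac{d}{dt}\phi(x)\right)^Tv. \tag{5}$$

Equation (5) conserves $\phi^Tv$, so it defines a parallel transport on the bundle $V$. For a closed path, let $H\in GL(V_{x(0)})$ denote its holonomy.

**Lemma 5.** Every closed absolutely continuous path has $\det H=1$.

*Proof:* The coefficient matrix of (5) has trace $-\frac1{1+p}\frac d{dt}\log K(\phi)$, whose integral over a closed path is zero. The transition matrix thus has determinant one. It acts as $H$ on $V_{x(0)}$ and as the identity on the quotient. ∎

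Along the reference, write $\phi(t)$, $\psi(t)$ and $n(t)$ for the values at $x_r(t)$. Let $\Phi(t,\tau)$ be the transition matrix of (5), let $H_r$ be the holonomy over one period, and set

$$G=\Phi(T,0)\left(I-n(0)\phi(0)^T\right).$$

The eigenvalues of $G$ are $0$ and those of $H_r$.

**Lemma 6.** Let $v$ and $e$ be absolutely continuous on $[0,t_1]$, with $t_1\le T$, and let $\eta\le1$. Suppose that, almost everywhere,

$$\dot v=s\tilde n,\qquad \dot e=-s-\zeta^Tv,\qquad s\operatorname{sign}(e)=|s|, \tag{6}$$

and that

$$\sup\|\tilde n-n\|+\int_0^{t_1}\|\zeta-\dot\phi\|\,dt\le\eta,\qquad |e(0)+\phi(0)^Tv(0)|\le\eta\|v(0)\|. \tag{7}$$

(a) Then $\|v(t)\|\le C\|v(0)\|$ on $[0,t_1]$.

(b) If also $t_1=T$ and $|s|\ge|e|/\eta$, then $\|v(T)-Gv(0)\|\le o(1)\|v(0)\|$, uniformly as $\eta\to0$.

*Proof:* By (6),

$$\tfrac d{dt}|e|\le-|s|+\|\zeta\|\,\|v\| \tag{8}$$

almost everywhere. Thus $\int_0^t|s|\le|e(0)|+\int_0^t\|\zeta\|\|v\|$. Since $\|\dot v\|\le C|s|$, Gronwall's inequality proves (a). It also gives $\int|\dot e|\le C\|v(0)\|$.

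For (b), normalize $\|v(0)\|=1$. Inequality (8) gives

$$|e(t)|\le C\exp(-t/\eta)+C\int_0^t\exp\left(-(t-\tau)/\eta\right)\|\zeta\|\,d\tau\le C\exp(-t/\eta)+C\eta .$$

For every fixed continuous function $\xi$, it follows that

$$\int_0^T\xi\dot e\,dt=-\xi(0)e(0)+o(1). \tag{9}$$

For $\xi\in C^1$ this is integration by parts. The general case follows by uniform approximation, because $\int|\dot e|\le C$.

Eliminating $s$ from (6) yields $\dot v=-\tilde n\zeta^Tv-\tilde n\dot e$. By (7), its transition matrix converges uniformly to $\Phi$. Variation of constants and (9) now give

$$v(T)=\Phi(T,0)\left(v(0)+n(0)e(0)\right)+o(1)=Gv(0)+o(1).\qquad∎$$

Suppose that $H_r$ has an eigenvalue outside the unit circle. Split $\mathbb R^P=U\oplus S$ into the spectral subspaces of $G$ for moduli $>1$ and $\le1$. There are numbers $1<b<a$ and a norm $|v|_*=\max(|v_U|_*,|v_S|_*)$ such that

$$|Gv_U|_*\ge a|v_U|_*,\qquad |Gv_S|_*\le b|v_S|_* .$$

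For the cone $\mathcal C=\{|v_S|_*\le|v_U|_*\}$, the triangle inequality gives

$$v\in\mathcal C,\quad |v'-Gv|_*\le\tfrac{a-b}{3}|v|_*\quad\Longrightarrow\quad v'\in\mathcal C,\quad |v'|_*\ge b|v|_*. \tag{10}$$

### B. Classification of the Learning Laws

**Theorem 1.** Under Assumptions 1 and 2, let $\mathcal O\subset\mathcal X$ be an open rectangle. Either (4) is a disguised gradient law on $\mathcal O$, or the holonomy group of (5) over $\mathcal O$ is the whole group $SL(V_x)$.

*Proof:* Multiplying $\phi$ by a positive function changes neither $V$ nor the transport on $V$. We may therefore normalize $(1+p)K(\phi)=1$, keeping $\psi=\nabla K(\phi)$. In this proof, subscripts on $\phi$ and $\psi$ denote partial derivatives. Then

$$\phi^T\psi=1,\qquad \phi_j^T\psi=0,\qquad \phi^T\psi_j=0.$$

In particular $\psi_j\in V$. Put $\alpha_j=\phi_j^T|_V$. The covariant derivative $D_jv=\partial_jv+\alpha_j(v)\psi$ is the projection of $\partial_jv$ onto $V$ along $\psi$. Direct differentiation gives

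$$R:=[D_1,D_2]=\psi_1\otimes\alpha_2-\psi_2\otimes\alpha_1,\qquad D_1\psi_2=D_2\psi_1,\qquad D_k\alpha_j=\phi_{jk}^T|_V. \tag{11}$$

The matrix $g_{jk}=\alpha_j(\psi_k)=\phi_j^T\nabla^2K(\phi)\phi_k$ is symmetric and positive definite. Hence $V=\mathcal T\oplus\ker R$, where

$$\mathcal T=\operatorname{span}(\psi_1,\psi_2),\qquad \ker R=\ker\alpha_1\cap\ker\alpha_2 .$$

On $\mathcal T$, the curvature $R$ has trace zero and determinant $\det(g_{jk})>0$. Its eigenvalues there are nonzero and purely imaginary.

Let $\mathfrak h$ be the holonomy algebra. By Lemmas 1 and 5, $R\in\mathfrak h\subset\mathfrak{sl}(V_x)$.

*Step 1: $\mathfrak h$ is irreducible over $\mathbb R$.* Let $L\subset V$ be a parallel subbundle. At each point, $RL\subset L$ is an $R$-invariant subspace of $\mathcal T$, so it is $0$ or $\mathcal T$.

If $RL\ne0$ somewhere, then $\mathcal T\subset L$ on an open set. There the sections of $L\oplus\mathbb R\psi$ are closed under ordinary differentiation, so this subspace is locally constant. It contains the values of $\psi$, and Assumption 2(c) gives $L=V$.

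If $RL=0$ everywhere, then both $\alpha_j$ vanish on $L$, so $L$ itself is constant. It is orthogonal to all values of $\phi$, and hence $L=0$.

*Step 2: a compatibility identity.* Suppose that covector fields $\beta_j=\sum_lc_{jl}\alpha_l$ satisfy $D_1\beta_2=D_2\beta_1$. By (11),

$$c_{21}\phi_{11}+(c_{22}-c_{11})\phi_{12}-c_{12}\phi_{22}+\sum_l(\partial_1c_{2l}-\partial_2c_{1l})\phi_l\in\mathbb R\phi. \tag{12}$$

Assumption 2(b) has two consequences. If $P$ is odd, then $(c_{jl})$ is a scalar matrix. For any $P$, if $(c_{jl})$ is scalar throughout $\mathcal O$, then the scalar is constant.

*Step 3: $\mathfrak h$ is irreducible over $\mathbb C$.* Otherwise, Step 1 shows that $V_x\otimes\mathbb C$ is the direct sum of an invariant subspace and its conjugate. This gives a real parallel operator $J$ with $J^2=-I$. In particular, $\dim V$ is even and $P$ is odd.

Since $J$ preserves $\ker R$, the covectors $\beta_j=\alpha_j\circ J$ are combinations of $\alpha_1$ and $\alpha_2$. By (11), Step 2 applies to them. Thus $\alpha_j\circ J=c\alpha_j$ with $c$ real, which contradicts $J^2=-I$.

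*Step 4: the alternative.* Lemma 2 applies to the complexification of $\mathfrak h$, because a complex multiple of $R$ is the required diagonal element. In its first case $\mathfrak h=\mathfrak{sl}(V_x)$, and the holonomy group is $SL(V_x)$.

In the other cases, the real or imaginary part of the invariant form is a nonzero real invariant form $B$, symmetric or skew. It is nondegenerate by Step 1. Extend it to a parallel form.

The identity $B(Ru,v)=-B(u,Rv)$ shows that $\beta_j=B(\psi_j,\cdot)$ vanishes on $\ker R$. So $\beta_j=\sum_lc_{jl}\alpha_l$, and Step 2 applies by (11).

If $B$ were skew, then $P$ would be odd and $\beta_j=c\alpha_j$ with $c\ne0$. This would give $0=B(\psi_1,\psi_1)=cg_{11}$, which is false.

Hence $B$ is symmetric. The tensor $\beta_1\otimes\alpha_2-\beta_2\otimes\alpha_1$ is then skew, which forces $c_{12}=c_{21}=0$ and $c_{11}=c_{22}$. By Step 2 this scalar is constant. After rescaling $B$, we have $B(\psi_j,\cdot)=\alpha_j$.

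Extend $B$ to $\mathbb R^P$ by $B(\psi,V)=0$ and $B(\psi,\psi)=1$. For sections $u,v$ of $V$ that are parallel in direction $j$, we have $\partial_jv=-\alpha_j(v)\psi$. Therefore

$$(\partial_jB)(u,v)=0,\qquad (\partial_jB)(v,\psi)=\alpha_j(v)-B(v,\psi_j)=0,\qquad (\partial_jB)(\psi,\psi)=0 .$$

Thus $B$ is a constant invertible symmetric matrix, and $B\psi=\phi$. Undoing the normalization gives a disguised gradient law with $\Gamma=B^{-1}$. ∎

The helicopter cannot follow arbitrary loops, since its second coordinate is the derivative of the first. The next theorem shows that this constraint does not prevent expansion.

**Theorem 2.** Under Assumptions 1–3, fix $T>0$. Let $\mathcal U$ be the set of smooth $T$-periodic references for which $H_r$ has an eigenvalue outside the unit circle. Then $\mathcal U$ is open in the $C^2$ topology and dense in the $C^\infty$ topology.

*Proof:* The coefficient of (5) depends continuously on $r\in C^2$, which proves openness. Put

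$$\chi(H)=\operatorname{tr}H-\operatorname{tr}H^{-1}.$$

If $r\notin\mathcal U$, Lemma 5 places all eigenvalues of the real operator $H_r$ on the unit circle. Then $\chi(H_r)=0$. We show that $\chi(H_r)$ cannot vanish on a nonempty $C^\infty$-open set.

Suppose that it does. That set contains some $r_0$ with $x_{r_0}(0)\in\mathcal X\setminus\{x_2=0\}$. Choose $\tau\in(0,T)$ and an open axis-parallel rectangle $\mathcal O\subset\mathcal X\setminus\{x_2=0\}$ containing $x_{r_0}([0,\tau])$. We modify only this arc and keep the rest of the loop fixed.

*Step 1: large deformations.* The smooth references that equal $r_0$ on $[\tau,T]$ and satisfy $x_r([0,\tau])\subset\mathcal O$ form a convex set $\mathcal R$. The function $\chi(H_r)$ is analytic along each segment in $\mathcal R$ and vanishes near $r_0$. It therefore vanishes on all of $\mathcal R$.

*Step 2: staircases.* Consider a path in $\mathcal O$ from $x_{r_0}(0)$ to $x_{r_0}(\tau)$ made of vertical and horizontal segments. Write the $i$th horizontal displacement as $y_i\tau_i$, where $y_i\ne0$ is its height and $\tau_i\in\mathbb R$ is its signed duration. Then

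$$\sum_iy_i\tau_i=r_0(\tau)-r_0(0)=:\bar y\tau .$$

Call the staircase admissible if $\sum_i\tau_i=\tau$.

An admissible staircase with all $\tau_i>0$ is, after reparametrization, a uniform limit of arcs from $\mathcal R$ of bounded length. To obtain these arcs, smooth the velocity jumps and correct the displacement by a small bump. By Lemma 1, $\chi=0$ for such a staircase.

For fixed heights, the admissible durations form a convex, relatively open subset of an affine space, and $\chi$ is analytic on it. This set contains positive vectors whenever there are heights on both sides of $\bar y$. That can always be arranged by inserting steps of zero duration, which do not change the transport. Hence $\chi=0$ for every admissible staircase, including those with negative durations.

*Step 3: commutators.* Let $H_0$ be the holonomy of the full loop obtained from one admissible staircase. A commutator of closed staircases based at $x_{r_0}(0)$ has total signed duration zero. Any product of such commutators may therefore be prefixed without losing admissibility.

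By Theorem 1, Assumption 3 and Lemma 1, the holonomies of closed staircases form a dense subgroup of $SL(P-1,\mathbb R)$. The latter group equals its commutator subgroup, so products of their commutators are also dense. Thus $\chi(H_0X)=0$ for a dense set of $X$, and $\chi$ vanishes on all of $SL(P-1,\mathbb R)$.

Since $P-1\ge3$, the matrix $\operatorname{diag}(2,2,\tfrac14,1,\dots,1)$ gives a contradiction. ∎

### C. Stability Analysis

**Theorem 3.** Let Assumptions 1–3 hold, as they do for the fully tuned network (F) with the law (3). Consider the closed loop (2), (4) with $d=F(x,\theta^*)$ and $r\in\mathcal U$, and fix $\lambda_0>0$. There are $\eta_0>0$ and a proper subspace $S\subset\mathbb R^P$ with the following property.

For every $\omega\notin S$, all sufficiently small $\varepsilon>0$ and all $\lambda\ge\lambda_0$, every maximal solution with

$$\theta(0)=\theta^*+\varepsilon\omega,\qquad \|z(0)\|\le\varepsilon$$

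reaches $\|\theta-\theta^*\|=\eta_0$ at a time of order $\log(1/\varepsilon)$. During the two preceding periods, $|x_1-r|$ exceeds a level $\eta_1(\lambda)>0$ that depends neither on $\varepsilon$ nor on $\omega$.

In particular, exact tracking with the true parameters is Lyapunov unstable at every learning rate.

*Proof:* Put $v=\theta-\theta^*$ and $\tilde\phi=\nabla_\theta F(x,\theta)$. Suppose that $\|z(0)\|\le\eta$ and that $\|v\|\le\eta$ up to the time considered, with $\eta$ small. While $\|z\|\le1$, we have $|E|\le C\eta$. Lemma 4 then keeps $\|z\|\le C\eta<1$, so its estimates hold throughout.

Equations (6) hold with $e=E$ and

$$s=(1+p)K(\tilde\phi)\,\lambda\operatorname{sig}(E)^p,\qquad \tilde n=\frac{\nabla K(\tilde\phi)}{(1+p)K(\tilde\phi)},\qquad \zeta=\int_0^1\partial_x\nabla_\theta F(x,\theta^*+\tau v)\,\dot x\,d\tau .$$

On each period, Lemma 4 gives (7) with a tolerance that tends to zero with $\eta$. Moreover, $|s|\ge C^{-1}\lambda_0\eta^{p-1}|E|$. Lemma 6 therefore yields

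$$\|v(t)\|\le C\|v(kT)\|\quad(kT\le t\le kT+T),\qquad \|v(kT+T)-Gv(kT)\|\le o(1)\|v(kT)\|. \tag{13}$$

Both bounds are uniform in $k$ and in $\lambda\ge\lambda_0$. Choose $\eta_0$ so small that the second bound implies the error condition in (10).

Let $S$ be the subspace defined before (10). For $\omega\notin S$, some iterate $G^N\omega$ lies in the interior of $\mathcal C$. By (13), $v(NT)/\varepsilon\to G^N\omega$ as $\varepsilon\to0$. Hence $v(NT)\in\mathcal C$ for small $\varepsilon$. From then on, (10) multiplies $|v|_*$ by at least $b>1$ per period until $\|v\|$ reaches $\eta_0$. Together with the first bound in (13), this gives the escape time.

At the end of the last complete period before the escape, $\|v\|\ge\eta_0/C$. By (10), $\theta$ moves by at least a fixed positive distance during that period.

Fix $\lambda$, and suppose that $\sup|z_1|\to0$ along a sequence of such periods. By the Arzelà–Ascoli theorem, a subsequence converges to a solution with $z_1\equiv0$. Then (2) gives $z_2\equiv0$ and $E\equiv0$, so $\theta$ is constant. This contradiction proves the existence of $\eta_1(\lambda)$. ∎

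For a model that is linear in its parameters and is fed by the reference, the conclusion becomes global and covers arbitrary disturbance signals. The learning equations are then

$$E=d(t)-\phi(t)^TW,\qquad \dot W=\lambda\operatorname{sig}(E)^p\psi(t). \tag{14}$$

**Theorem 4.** Let a model that is linear in its parameters satisfy Assumptions 1–3, as the network (W) does with the law (3). Let $r\in\mathcal U$, and put $\Lambda=\lambda^{1/(1-p)}$. There is $c>0$ such that the following hold for (14), for every $\lambda>0$ and every continuous $d$.

(a) For almost every $W(0)$, $\ \sup_{t\ge0}|E(t)|>c\Lambda$.

(b) For every $W(0)$, and every $\sigma$ outside a meager subset of $C_0$, the disturbance $d+\sigma$ gives

$$\limsup_{t\to\infty}|E(t)|\ge c\Lambda .$$

(c) Suppose also that $d$ is bounded and that the vectors $\phi(t)$ span $\mathbb R^P$. Then there are $c',\lambda_1>0$ such that, for $\lambda\ge\lambda_1$, the meager set in (b) can be chosen so that (2) also gives $\limsup_{t\to\infty}\|z(t)\|\ge c'\Lambda$.

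*Proof:* Solutions are global because the right side of (14) grows sublinearly. For two solutions with the same disturbance, put $v=W-W'$ and $e=E-E'$. They satisfy (6) and (7) with $\tilde n=n$, $\zeta=\dot\phi$ and

$$s=\lambda\,\phi^T\psi\left(\operatorname{sig}(E)^p-\operatorname{sig}(E')^p\right).$$

Lemma 6(a) gives forward uniqueness, and hence continuous dependence on the disturbance.

If $|E|,|E'|\le c\Lambda$, then $|s|\ge p\,c^{p-1}\min_t(\phi^T\psi)\,|e|$. Choose $c$ so small that Lemma 6(b) implies the error condition in (10). Under the same bounds $\dot v$ is bounded, so $v$ cannot grow exponentially. This proves the following.

(∗) If two solutions have the same disturbance and satisfy $|E|,|E'|\le c\Lambda$ for all $t\ge kT$, then their difference at $kT$ is not in $\mathcal C\setminus\{0\}$.

By (∗), the initial weights that violate (a) lie on a Lipschitz graph over a subset of the proper subspace $S$. They form a null set, which proves (a).

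For (b), let $Z_k$ be the closed set of those $\sigma\in C_0$ for which $|E|\le c\Lambda$ on $[kT,\infty)$. It suffices to show that each $Z_k$ has empty interior.

Take $\sigma\in Z_k$ and $0\ne u\in U$. The vector $u$ lies in the range of $G$, so $\phi(0)^Tu=0$. It also lies in the range of $G-I$, which is contained in the span of the vectors $\psi(t)$. Hence there is a continuous function $\beta$, supported inside $(kT,kT+T)$, with $\int\beta\psi\,dt=u$. On this period define

$$W'=W+\varepsilon\int_{kT}^t\beta\psi\,d\tau,\qquad \lambda\operatorname{sig}(E')^p=\lambda\operatorname{sig}(E)^p+\varepsilon\beta,$$

$$\sigma'=\sigma+E'-E+\phi^T(W'-W).$$

The difference $\sigma'-\sigma$ vanishes at both ends of the period. Extend it by zero. Then $\sigma'\to\sigma$ in $C_0$ as $\varepsilon\to0$, and $W'$ is the solution for $d+\sigma'$ on this period. At time $kT+T$ the two solutions differ by $\varepsilon u\in\mathcal C$, and afterwards their disturbances agree. By (∗), $\sigma'\notin Z_k$. This proves (b), with the meager set $\bigcup_kZ_k$.

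If (c) were false, there would be a sequence $\lambda\to\infty$ and corresponding periods on which

$$\max|E|>c\Lambda,\qquad \max\|z\|=o(\Lambda),\qquad |\sigma|\le1 .$$

By (2), the integral of $E$ over each subinterval is $o(\Lambda)$. Let $A=\max(\Lambda,\max\|W\|)$ on the period. Then $|E|\le CA$ and

$$\|\dot W\|/A\le C(|E|/A)^p. \tag{15}$$

Along a subsequence, $W/A$ converges uniformly to some $\bar W$, and $E/A$ converges uniformly to $-\phi^T\bar W$. All integrals of the latter limit vanish, so it is zero. By (15), $\bar W$ is constant, and the spanning assumption gives $\bar W=0$. Thus $A=\Lambda$ eventually and $\max|E|=o(\Lambda)$, a contradiction. ∎

*Remark 1:* Let $d=\phi^TW^*$, and let the vectors $\phi(t)$ span $\mathbb R^P$, so that the regressor is persistently exciting. With $p=1$, exponential stability [7] gives $E\to0$ for every $\sigma\in C_0$ and every learning rate. With $p<1$ and $r\in\mathcal U$, Theorem 4(b) gives a positive ultimate error for generic $\sigma$. The analogue of [1, Eq. (16)] is therefore false for (14). Excitation does not repair it, since $\mathcal U$ is dense in the open set of persistently exciting periodic references.

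*Remark 2:* Theorem 3 is local and does not assert that the closed loop is unbounded. Theorem 2 does not decide whether a given reference, such as a pure sinusoid, belongs to $\mathcal U$. That can be tested by integrating (5) over one period.

## IV. Example

Take the network (W) with $\kappa_a=1$, the four centers $\{-1,1\}\times\{1,-3\}$, and width $\delta$. Let $r$ be the triangular wave with values $-1,0,-1,1,-1$ at times $0,1,2,4,6$. Its phase curve, with the velocity jumps filled in, consists of two rectangles based at $(-1,1)$.

For the first coordinate, let $f=(f_0,f_1)$ be the pair of one-dimensional Gaussians, normalized by $f_0^{1+p}+f_1^{1+p}=1$. Put $e=(f_0^p,f_1^p)$ and $o=(-f_1,f_0)$. Primes denote the same vectors for the second coordinate. Then $\phi\propto f\otimes f'$ and $\psi\propto e\otimes e'$, and a basis of $V$ is

$$o\otimes e',\qquad e\otimes o',\qquad o\otimes o' .$$

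During a horizontal move, the first basis vector is parallel because $\dot o$ is a multiple of $e$. Every vector of $\mathbb R^2\otimes o'$ stays fixed. The move therefore acts on coordinates 2 and 3 by the change of the frame $(e,o)$. A vertical move acts in the same way on coordinates 1 and 3.

Put $\alpha=2^{-1/(1+p)}$ and $\beta=2^{-p/(1+p)}$, so that $\alpha\beta=\tfrac12$. As $\delta\to0$, the moves $x_1:-1\to0$, $\ x_1:-1\to1$ and $x_2:1\to-1$ tend to

$$A_1=\begin{pmatrix}1&0&0\\0&\alpha&\alpha\\0&-\beta&\beta\end{pmatrix},\qquad A_2=\begin{pmatrix}1&0&0\\0&0&1\\0&-1&0\end{pmatrix},\qquad B=\begin{pmatrix}\alpha&0&\alpha\\0&1&0\\-\beta&0&\beta\end{pmatrix}.$$

The limiting holonomy is $H=(B^{-1}A_2^{-1}BA_2)(B^{-1}A_1^{-1}BA_1)$. Multiplication gives

$$\operatorname{tr}H=\alpha^2-\tfrac14\alpha+\tfrac54\beta-\tfrac38 .$$

Taking the inverse transpose of each factor exchanges $\alpha$ and $\beta$. Hence

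$$\chi(H)=(\beta-\alpha)(1-\alpha)(1-\beta)>0\qquad(0<p<1).$$

For every $p\in(0,1)$ and all sufficiently small $\delta$, a sufficiently sharp monotone rounding of the velocity jumps therefore gives a reference in $\mathcal U$.

For ordinary gradient descent, $\alpha=\beta$ and $H$ is orthogonal. For the exponent $p=0.6$ used in [1], the expanding eigenvalue is about $1.0046$. The unstable component then doubles in about 150 periods, so a simulation over a few periods would not reveal it.

## V. Conclusion

A finite-time exponent makes the adaptation gain infinite at an exact fit, where the remaining parameter motion preserves volume. For nondegenerate analytic models with two inputs and at least four parameters, this motion generically has an expanding direction unless the law is a disguised gradient law on some open set. For nondegenerate fully tuned Gaussian networks, the signed-power law therefore destabilizes exact tracking along generic periodic references. For nondegenerate weight-only networks fed by such a reference, generic vanishing perturbations give an ultimate error that grows at least like $\lambda^{1/(1-p)}$. The results concern continuous time and exact differentiation. The motion of a fully tuned network after it leaves the neighborhood of the true parameters remains open.

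## References

[1] X. Wang, "Finite-time gradient descent-based adaptive neural network finite-time control design for attitude tracking of a 3-DOF helicopter," arXiv:2107.12924, 2021.

[2] X. Yang and X. Zheng, "Adaptive NN backstepping control design for a 3-DOF helicopter: Theory and experiments," *IEEE Trans. Ind. Electron.*, vol. 67, 2020.

[3] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, 2006.

[4] O. Romero and M. Benosman, "Finite-time convergence in continuous-time optimization," in *Proc. ICML*, 2020.

[5] Y. Yuan, M. Li, J. Liu, and C. Tomlin, "On the Powerball method: Variants of descent methods for accelerated optimization," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[6] Y. Lu, D. Fan, S. Zhang, and Y. Tian, "PowerStep: Memory-efficient adaptive optimization via $\ell_p$-norm steepest descent," arXiv:2605.10335, 2026.

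[7] B. D. O. Anderson, "Exponential stability of linear equations arising in adaptive identification," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[8] H. Ríos, D. Efimov, J. A. Moreno, W. Perruquetti, and J. G. Rueda-Escobedo, "Time-varying parameter identification algorithms: Finite and fixed-time convergence," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[9] R. Ortega, S. Aranovskiy, A. A. Pyrkin, A. Astolfi, and A. A. Bobtsov, "New results on parameter estimation via dynamic regressor extension and mixing: Continuous and discrete-time cases," arXiv:1908.05125, 2019.

[10] A. Saoud, R. S. Johnson, and R. G. Sanfelice, "Robust hybrid finite-time parameter estimation without persistence of excitation," arXiv:2603.02534, 2026.

[11] W. A. Sethares, I. M. Y. Mareels, B. D. O. Anderson, C. R. Johnson, and R. R. Bitmead, "Excitation conditions for signed regressor least mean squares adaptation," *IEEE Trans. Circuits Syst.*, vol. 35, 1988.

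[12] W. A. Sethares, "Adaptive algorithms with nonlinear data and error functions," *IEEE Trans. Signal Process.*, vol. 40, 1992.

[13] T. Shamir and Y. Yomdin, "Repeatability of redundant manipulators: Mathematical solution of the problem," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[14] K. Nomizu and T. Sasaki, *Affine Differential Geometry*. Cambridge Univ. Press, 1994.

[15] S. Kobayashi and K. Nomizu, *Foundations of Differential Geometry*, vol. I. Interscience, 1963.

[16] P. K. Friz and N. B. Victoir, *Multidimensional Stochastic Processes as Rough Paths*. Cambridge Univ. Press, 2010.

[17] N. M. Katz, *Exponential Sums and Differential Equations*. Princeton Univ. Press, 1990.
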